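# A Sharp Computational Threshold for Harm Mitigation under User Preference Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chee et al. (KDD 2024) model a recommender that never shows harmful content, yet affects how much of it a user consumes elsewhere. They ask whether their long-run objective can be optimized tractably, with guarantees. We show that the answer is governed by $\kappa=\alpha R^2/(\alpha+\beta)$, where $R$ bounds the item norms, $\alpha$ is the attraction rate, and $\beta$ is the pull of the user's inherent profile. If $\kappa\le1$, there is a polynomial-time approximation scheme in every dimension and for every slate size, which competes even with time-varying policies. If $\kappa>1$, the best static value is NP-hard to approximate within a constant, and *no algorithm at all* approximates the best time-varying value within a constant. When harmful and non-harmful items attract at different rates, the hardness results hold with the larger rate, and the algorithm requires an explicit margin.

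## 1 Introduction

The usual defense against harmful content is to filter it out and recommend the top $k$ remaining items. Chee et al. [1] showed why this can be insufficient. Users also find content on their own, and what they find depends on preferences that earlier recommendations helped to form. A perfectly filtered recommender can therefore still steer users toward harm or away from it.

Acting on this observation is difficult. The resulting objective is non-convex and is defined through a fixed point. Chee et al. prove that alternating optimization can fail badly, propose a gradient method without a global guarantee, and leave open whether any tractable method has one. The question we address is: *when can a recommender determine how much long-run harm is avoidable, and how to avoid it?*

The answer changes abruptly at one value of the feedback strength $\kappa$. For equal attraction rates, our contributions are as follows:

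- For $\kappa\le1$, we give a polynomial-time additive approximation scheme for the global optimum, over both static and time-varying policies (Thm. 1). It is fully polynomial in fixed dimension, and its policies mix top-$k$ lists under modified scores.
- In unbounded dimension, the exponent of such a scheme must grow with the accuracy, unless FPT = W[1] (Thm. 2).
- For every $\kappa>1$, the optimal long-run value is *uncomputable*, even within a constant error (Thm. 3). This holds in dimension 14, with at most one of 15 candidates shown at a time. For example, at $\kappa=3$ no algorithm can tell whether harm can be brought below 1% for good or must stay above 49% forever.
- For every $\kappa>1$, the optimal static value is NP-hard to approximate within a constant (Thm. 4).

The main technical difficulty is that the model leaves little room for computation. Its dynamics are smooth, its only nonlinearity is a softmax, and in our hard instances all directions but one are contracting. We show how to compile a polynomial into a catalog, so that the sign of the polynomial on the contracting coordinates drives the remaining one. The recommender can then rescue the user only by tracing out a valid computation.

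Section 2 reviews related work and Section 3 presents the model. Section 4 states the results and Section 5 concludes. All proofs are in the appendices.

## 2 Related Work

**Preference Dynamics.** The model is that of [1], whose contraction condition requires squared item norms of order $1/(nd)$ for $n$ items in dimension $d$. Lu et al. [2] optimize the steady state of simpler attraction dynamics by semidefinite relaxation. Mariano and Frasca [3] treat recommendation as a linear-quadratic control problem. Agarwal and Brown [4] obtain sublinear regret for adaptive preferences by restricting the benchmark or the preference model. They also prove NP-hardness when preferences are given by an arbitrary circuit. Our bounds concern the standard logit model and the unrestricted long-run optimum.

**Computational Thresholds.** The best-known sharp computational transition is that of the hard-core model [5, 6]. Closer to us, Anagnostides et al. [7] show that finding a performatively stable point becomes PPAD-complete just beyond the contraction threshold. We study global optimization rather than stability. Our error stays constant for each fixed $\kappa>1$, and the problem becomes undecidable.

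**Undecidability in Control and Learning.** Madani et al. [8] show that the long-run value of an unobservable Markov decision process cannot be approximated. Chatterjee et al. [9] recover decidability under an ergodicity assumption, by aggregating states. These are the closest analogues of our dichotomy. Reachability is also undecidable for learning in games [10], and for linear systems whose controls lie in a finite union of affine subspaces [11]. We too encode moves as a union of subspaces. Here, however, the policies form a convex set, so the user's own dynamics must enforce the moves.

**Techniques.** The algorithm combines Maurey's sampling argument (see [12]), Blackwell's approachability iteration [13], capacitated logit assortment optimization [14], and maximum mean cycles [15]. The reductions use Paterson's matrix encoding [16] of Post's correspondence problem [17], and the Motzkin–Straus theorem [18].

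## 3 Modeling Long-Run Harm Mitigation

### 3.1 Recommendation Policies & Selection Behavior

We use the bounded cardinality setting of [1]. A catalog $\Omega$ has $n$ items with profiles $v\in\mathbb R^d$, and a subset $H$ is harmful. Items may share a profile, although this is inessential (see Appendix D). At each step, a candidate set $C\subseteq\Omega\setminus H$ is drawn from an explicitly listed distribution. A *policy* $\pi\in\mathcal P$ assigns to each $C$ a distribution over sets $E\subseteq C$ with $|E|\le k$.

A user with profile $u$ has scores $s_v=e^{v^\top u}$, and we write $s_E=\sum_{v\in E}s_v$. Given $E$, the user clicks on $v\in E$ with probability $s_v/(s_E+c)$, where $c>0$. Otherwise the user makes an *organic* selection, choosing $v\in\Omega$ with probability $s_v/s_\Omega$. Let $p_v$, $p_{\mathtt{CLK}}$ and $p_{\mathtt H}$ be the resulting probabilities of selecting $v$, of a click, and of a harmful selection.

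### 3.2 User Profile Dynamics

Harmful items attract at rate $\alpha_v=\alpha_{\mathtt H}$ and the others at rate $\alpha_v=\alpha_{\mathtt{NH}}$. Both rates lie in $(0,1-\beta]$, where $\beta\ge0$. Given an inherent profile $u_0$, the mean-field update of [1] is
$$T(\pi,u)=u+\beta(u_0-u)+\sum_{v\in\Omega}\alpha_v\,p_v(\pi,u)\,(v-u).\tag{1}$$
A *schedule* is a sequence $(\pi_0,\pi_1,\dots)$ of policies. It generates $u(0)=u_0$ and $u(t+1)=T(\pi_t,u(t))$. Since (1) is deterministic, schedules include all rules that adapt to the current or past profiles.

### 3.3 Recommendation Objective

For $\lambda\ge0$, the normalized reward and the value of a schedule are
$$\mathcal U(\pi,u)=\frac{p_{\mathtt{CLK}}(\pi,u)-\lambda p_{\mathtt H}(\pi,u)}{1+\lambda},\qquad f=\limsup_{N\to\infty}\frac1N\sum_{t<N}\mathcal U(\pi_t,u(t)).$$
Let $\mathrm{OPT}$ be the supremum of $f$ over all schedules, and $\mathrm{OPT}_{\rm stat}$ the supremum over constant ones. If the profile converges under a constant schedule, then $f$ is the objective of [1] at the limit profile, divided by $1+\lambda$.

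### 3.4 Feedback Strength

We fix rational *parameters* $\alpha_{\mathtt H},\alpha_{\mathtt{NH}},\beta$ and $0<R\le R_0$. An *instance* consists of all remaining data, given as rationals, with $\|v\|\le R$ for every item and $\|u_0\|\le R_0$. Constants may depend on the parameters. Table 1 defines the quantities that locate the threshold.

| Symbol | Definition |
|---|---|
| $\alpha,\ \underline\alpha$ | the larger and the smaller of $\alpha_{\mathtt H},\alpha_{\mathtt{NH}}$ |
| $\gamma,\ \underline\gamma$ | $\alpha+\beta,\ \ \underline\alpha+\beta$ |
| $\kappa$ | feedback strength, $\alpha R^2/\gamma$ |
| $\Delta$ | rate mismatch, $(\alpha-\underline\alpha)RR_0/\underline\gamma$ (zero for equal rates) |

*Table 1: Notation summary.*

The feedback strength cannot be normalized away. It is suggested in [1] that one may multiply the items by $\tau$ and divide $u_0$ by $\tau$. This preserves the initial scores but changes the dynamics, because (1) adds item profiles to the user profile. It multiplies $\kappa$ by $\tau^2$.

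## 4 The Complexity of Harm-Mitigating Recommendations

### 4.1 Global Optimization up to the Threshold

Weak feedback makes the user forget the past, uniformly over policies. Put $j=3$ if $\kappa=1$, and $j=1$ otherwise.

**Lemma 1.** *Each $\mathcal U(\pi,\cdot)$ is $R$-Lipschitz. If $\kappa+\Delta\le1$, there is a constant $c_0>0$ such that, for all $\pi$ and all $u,u'$ of norm at most $R_0$,*
$$\|T(\pi,u)-T(\pi,u')\|\le\|u-u'\|-c_0\|u-u'\|^j .$$

The proof is in Appendix A. A *re-scored top-$k$ rule* recommends, from $C$, the at most $k$ items with the largest positive values of $s_v(r_v-\tau_C)$. Here $s_v$ is evaluated (to finite precision) at a reference profile, $r_v$ is an affine function of $v$, and $\tau_C$ is a scalar.

**Theorem 1.** *Assume $\kappa+\Delta\le1$. Given an instance $I$ and $\varepsilon\in(0,\frac12)$, a deterministic algorithm estimates $\mathrm{OPT}$ and $\mathrm{OPT}_{\rm stat}$ within $\varepsilon$. It also returns a periodic schedule of value at least $\mathrm{OPT}-\varepsilon$ and a static policy of value at least $\mathrm{OPT}_{\rm stat}-\varepsilon$. Its running time is*
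$$\mathrm{poly}(|I|,1/\varepsilon)\cdot\min\Big\{(n+1)^{O(\varepsilon^{-2j})},\ (d/\varepsilon)^{O(d)}\Big\}.$$
*Each policy it uses is a uniform mixture of $O(\varepsilon^{-2j})$ re-scored top-$k$ rules.*

The proof is in Appendix B. The algorithm searches over profiles rather than policies, so its exponent does not depend on $k$. By comparison, the bounded cardinality method of [1] has one variable per recommended set. The dependence of the exponent on $\varepsilon$ is unavoidable:

**Theorem 2.** *For any parameters, neither $\mathrm{OPT}$ nor $\mathrm{OPT}_{\rm stat}$ can be estimated within $\varepsilon$ in time $F(\varepsilon)\,\mathrm{poly}(|I|)$ for a computable $F$, unless FPT = W[1]. Time $\mathrm{poly}(|I|,1/\varepsilon)$ would imply P = NP.*

We prove this in Appendix C.

### 4.2 Undecidability beyond the Threshold

For $\kappa>1$, let $m_\kappa$ be the positive solution of $m=\tanh(\kappa m)$.

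**Theorem 3.** *Assume $\kappa>1$. There are constants $p_-<p_+$ such that no algorithm distinguishes the following cases, even for instances with $d=14$, $k=1$, $\lambda=1$, $u_0=0$ and one candidate set of 15 items:*

- **(Y)** *After some finite sequence of policies, $p_{\mathtt H}\le p_-$ forever, whatever is recommended.*
- **(N)** *Under every schedule, $p_{\mathtt H}\ge p_+$ at every step.*

*Moreover, for some constant $\varepsilon_0>0$, no algorithm estimates $\mathrm{OPT}$ within $\varepsilon_0$. For equal rates, $p_+$ and $p_-$ can be taken arbitrarily close to $1/2$ and $(1-m_\kappa)/2$.*

The proof is in Appendices D and E. Intuitively, the user begins between a harmful and a benign region. Small recommendations write data into the profile, and organic consumption moves that data between coordinates. A completed solution of a correspondence problem earns a small push toward the benign region, which the feedback then amplifies. Any attempt to forge a solution costs more than it can earn.

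The user does not have to begin on the boundary between the regions:

**Corollary 1.** *Assume equal rates and $\kappa>1$. There are constants $p_-<p_+$, a fixed nonempty open set $O\subset\mathbb R^{14}$, and a computable family of instances on which no algorithm distinguishes the following cases:*

- *From every $u(0)\in O$, some schedule eventually keeps $p_{\mathtt H}\le p_-$.*
- *From every $u(0)\in O$, every schedule has $p_{\mathtt H}\ge p_+$ at all times.*

The static problem becomes hard at the same point:

**Theorem 4.** *If $\kappa>1$, then for some constant $\varepsilon_0>0$ it is NP-hard to estimate $\mathrm{OPT}_{\rm stat}$ within $\varepsilon_0$, even with $k=1$ and one candidate set.*

These two results are proved in Appendices F and G.

## 5 Conclusions

For equal attraction rates, the question of [1] has an exact answer. In dimension 14, the long-run value has a fully polynomial approximation scheme when $\kappa\le1$, and is uncomputable when $\kappa>1$.

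Several questions remain. For unequal rates we do not settle the window $1-\Delta<\kappa\le1$. With the experimental rates of [1] and $R_0=R$, Thm. 1 covers $R\le0.84$ and Thms. 3 and 4 cover $R\ge1.15$. Our algorithm is not designed for practical speed, and it does not treat the independent sampling setting of [1]. Our lower bounds concern optimal values in the mean-field model, and those beyond the threshold use exactly tuned catalogs and very small recommendation probabilities. Noisy users and generic catalogs may be easier.

## References

1. J. Chee, S. Kalyanaraman, S. K. Ernala, U. Weinsberg, S. Dean, S. Ioannidis. Harm mitigation in recommender systems under user preference dynamics. KDD 2024; arXiv:2406.09882.
2. W. Lu, S. Ioannidis, S. Bhagat, L. Lakshmanan. Optimal recommendations under attraction, aversion, and social influence. KDD 2014.
3. S. Mariano, P. Frasca. Optimal control synthesis of closed-loop recommendation systems over social networks. arXiv:2603.10275.
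4. A. Agarwal, W. Brown. Online recommendations for agents with discounted adaptive preferences. arXiv:2302.06014.
5. D. Weitz. Counting independent sets up to the tree threshold. STOC 2006.
6. A. Sly. Computational transition at the uniqueness threshold. FOCS 2010.
7. I. Anagnostides, R. Chauhan, I. Panageas, T. Sandholm, J. Yan. On the computational complexity of performative prediction. arXiv:2601.20180.
8. O. Madani, S. Hanks, A. Condon. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence* 147, 2003.
9. K. Chatterjee, D. Lurie, R. Saona, B. Ziliotto. Ergodic unobservable MDPs: decidability of approximation. arXiv:2405.12583.
10. G. Andrade, R. Frongillo, G. Piliouras. No-regret learning in games is Turing complete. arXiv:2202.11871.
11. N. Fijalkow, J. Ouaknine, A. Pouly, J. Sousa-Pinto, J. Worrell. On the decidability of reachability in linear time-invariant systems. HSCC 2019.
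12. S. Barman. Approximating Nash equilibria and dense bipartite subgraphs via an approximate version of Carathéodory's theorem. STOC 2015.
13. D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.* 6, 1956.
14. P. Rusmevichientong, Z.-J. M. Shen, D. Shmoys. Dynamic assortment optimization with a multinomial logit choice model and capacity constraint. *Operations Research* 58, 2010.
15. R. Karp. A characterization of the minimum cycle mean in a digraph. *Discrete Math.* 23, 1978.
16. M. Paterson. Unsolvability in 3×3 matrices. *Studies in Applied Math.* 49, 1970.
17. E. Post. A variant of a recursively unsolvable problem. *Bull. AMS* 52, 1946.
18. T. Motzkin, E. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canadian J. Math.* 17, 1965.
19. M. Fellows, D. Hermelin, F. Rosamond, S. Vialette. On the parameterized complexity of multiple-interval graph problems. *Theoret. Comput. Sci.* 410, 2009.

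## A Proof of Lemma 1

The outcome of a step consists of $C$, $E$, the selected item $v$, and whether it was clicked. Let $\psi$ be the gradient in $u$ of the log-probability of the outcome. Then $\mathbb E[\psi\mid E]=0$.

The vector $\psi+\nabla\log(s_E+c)$ equals $v$ after a click. After an organic selection, it equals $v$ minus the mean organic item. Its second moment given $E$ is thus at most $R^2$, so $\mathbb E\|\psi\|^2\le R^2$. By Cauchy–Schwarz, every real function $\varphi$ of the outcome satisfies
$$\|\nabla_u\mathbb E\varphi\|=\|\mathbb E[(\varphi-\mathbb E\varphi)\psi]\|\le R\sqrt{\operatorname{Var}\varphi}.\tag{2}$$
This proves the claim about $\mathcal U$.

Put $\bar\alpha=\mathbb E\alpha_v$ and $\bar\gamma=\bar\alpha+\beta$. Differentiating (1) gives
$$\nabla_uT=(1-\bar\gamma)I+\bar\alpha\,\mathbb E[v\psi^\top]+\mathbb E[(\alpha_v-\bar\alpha)(v-u)\psi^\top].$$
The middle term has norm at most $\bar\alpha R^2\le\bar\gamma\kappa$. The last has norm at most $2R_0R(\alpha-\underline\alpha)\sqrt{p_{\mathtt H}(1-p_{\mathtt H})}$. By the AM–GM inequality, $\bar\gamma\ge2\sqrt{p_{\mathtt H}(1-p_{\mathtt H})\gamma\underline\gamma}$. Hence
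$$\|\nabla_uT\|\le1-\bar\gamma\Big(1-\kappa-\Delta\sqrt{\underline\gamma/\gamma}\Big).$$
If $\kappa<1$, the bracket is a positive constant, because $\Delta>0$ forces $\underline\gamma<\gamma$. This proves the case $j=1$.

If $\kappa=1$, the rates are equal and $T=(1-\gamma)u+\beta u_0+\alpha m(u)$, where $m(u)=\mathbb Ev$. For a unit vector $e$, (2) gives
$$\|\nabla(e^\top m)\|\le R\sqrt{R^2-(e^\top m)^2}.$$
So $\arcsin(e^\top m/R)$ is $R$-Lipschitz. (If $|e^\top m|=R$ anywhere, all items coincide and $m$ is constant.) With $r=\|u-u'\|\le2R_0$, we get
$$\|m(u)-m(u')\|\le2R\sin\big(\min\{Rr,\pi\}/2\big)\le R^2r-c_1r^3$$
for a constant $c_1>0$. Since $\alpha R^2=\gamma$, the lemma follows. ∎

## B Proof of Thm. 1

Let $\Phi(\pi,u)=(T(\pi,u),\mathcal U(\pi,u))$, which is affine in $\pi$. Let $B$ be the ball of radius $R_0$.

**Lemma 2.** *Given rational $u\in B$, $z\in B\times[-1,1]$ and $\delta\in(0,1)$, one can find a policy $\pi$ with*
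$$\|\Phi(\pi,u)-z\|\le\min_{\pi'}\|\Phi(\pi',u)-z\|+\delta$$
*and estimate the left side within $\delta$, in time polynomial in the input size and $1/\delta$. The policy is a uniform mixture of $O(\delta^{-2})$ re-scored top-$k$ rules.*

*Proof.* Rounding the scores with relative error $\delta'$ changes $\Phi$ by $O(\delta')$, uniformly in $\pi$. We may therefore assume that the scores are rational and aim for error $\delta/2$.

First consider maximizing a linear function of $\Phi(\pi,u)$. This separates over candidate sets into problems of the form
$$\max_{E\subseteq C,\ |E|\le k}\ \frac{\sum_{v\in E}s_vr_v}{c+s_E}.$$
Here $r_v$ is the value of a click on $v$ minus the mean value of an organic selection. It is affine in $v$, because all candidates have the same rate.

As in [14], the ratio is at least $\tau$ exactly when $\sum_{v\in E}s_v(r_v-\tau)\ge c\tau$. So the re-scored rule with $\tau_C$ equal to the optimal ratio is optimal. The order and signs of the numbers $s_v(r_v-\tau)$ change at only $O(n^2)$ values of $\tau$, so we can try all the resulting sets.

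Now set $e_0=0$. For $i\ge1$, let $\pi_i$ minimize $e_{i-1}^\top\Phi(\pi,u)$, and put $e_i=e_{i-1}+\Phi(\pi_i,u)-z$. With $\delta^*$ the minimum distance and $K=2R_0+2$,
$$\|e_i\|^2\le(\|e_{i-1}\|+\delta^*)^2+K^2.$$
Induction gives $\|e_i\|\le i\delta^*+K\sqrt i$. The uniform mixture of the first $\lceil4K^2/\delta^2\rceil$ rules therefore suffices. ∎

**A Net of Profiles.** Every trajectory stays in $\mathcal K=\operatorname{conv}(\Omega\cup\{u_0\})$. Each point of $\mathcal K$ is the mean of a distribution on $\Omega\cup\{u_0\}$. An average of $\lceil R_0^2/\delta^2\rceil$ independent samples has mean squared error at most $\delta^2$. So the set of all such averages comes within $\delta$ of every point of $\mathcal K$. The grid of mesh $\delta/d$ in $B$ does too. Let $\mathcal N$ be the smaller of these two nets.

**A Graph.** For $\hat u,\hat u'\in\mathcal N$ and $r\in\delta\mathbb Z\cap[-1,1]$, apply Lemma 2 at $\hat u$ with target $(\hat u',r)$. If the estimated distance is at most $(R+5)\delta$, add an edge $\hat u\to\hat u'$ of weight $r$, labeled with the policy found. The true distance is then at most $L\delta$, where $L=R+6$.

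Let $V$ be the maximum mean weight of a cycle, computed by [15]. Let $V_{\rm stat}$ be the maximum weight of a loop.

**Upper Bounds.** Suppose $u'=T(\pi,u)$ with $u\in\mathcal K$. Round $u$, $u'$ and $\mathcal U(\pi,u)$ within $\delta$ to $\hat u$, $\hat u'$ and $r$. By Lemma 1, $\|\Phi(\pi,\hat u)-(\hat u',r)\|\le(R+3)\delta$, so this edge is present. Every trajectory thus rounds to a walk, and $\mathrm{OPT}\le V+\delta$.

A static policy has a fixed point in $\mathcal K$ by Brouwer's theorem, and its trajectory converges to that point by Lemma 1. The fixed point rounds to a loop, so $\mathrm{OPT}_{\rm stat}\le V_{\rm stat}+\delta$.

**Lower Bounds.** Play the labels of a best cycle periodically. Let $\hat u(t)$ be its current vertex and $D_t=\|u(t)-\hat u(t)\|$. Lemma 1 gives
$$D_{t+1}\le D_t-c_0D_t^j+L\delta .$$
Summing and applying Jensen's inequality, the long-run average of $D_t$ is at most $(L\delta/c_0)^{1/j}$. The schedule therefore has value at least
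$$V-L\delta-R(L\delta/c_0)^{1/j}.$$
The same argument applies to a best loop, which gives a static policy. Taking $\delta$ to be a small constant times $\varepsilon^j$ proves the theorem. ∎

## C Proof of Thm. 2

Multicolored Clique asks whether a graph with $K$ color classes has a clique meeting every class. It is NP-hard, and W[1]-hard in $K$ [19]. We may assume that every two classes are joined by an edge.

Create $m=\binom K2$ equally likely candidate sets, one per pair of classes. The set for a pair contains an item $b(e_s+e_t)$ for each edge $st$ between the two classes, where $b>0$ is small. Add the negative of each item as a non-candidate. Take $H=\emptyset$, $u_0=0$, $\lambda=0$ and $k=c=1$. All reachable profiles have norm $O(b)$, and by symmetry the mean organic item has norm $O(b^3)$.

Let $\bar v(\pi)$ be the mean recommended profile, counting the empty set as $0$. Then
$$T(\pi,u)=(1-\alpha_{\mathtt{NH}}-\beta)u+\tfrac12\alpha_{\mathtt{NH}}\bar v+O(b^3),\qquad p_{\mathtt{CLK}}=\tfrac12\Pr(E\ne\emptyset)+\tfrac14\bar v^\top u+O(b^4).$$
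Let $V=\max_\pi\|\bar v(\pi)\|$. By convexity and nonnegativity of the candidates, $V$ is attained by choosing one edge for every pair of classes.

Put $\theta=\alpha_{\mathtt{NH}}/(\alpha_{\mathtt{NH}}+\beta)$. Every schedule has $\|u(t)\|\le\theta V/2+O(b^3)$. The static policy attaining $V$ eventually has $u(t)=\theta\bar v/2+O(b^3)$. Hence both optima equal $\frac12+\theta V^2/8+O(b^4)$.

Now $V^2=b^2m^{-2}\max\sum_s\deg(s)^2$, where degrees refer to the chosen edges. The degrees in each class sum to $K-1$. So the maximum is $K(K-1)^2$ if a multicolored clique exists, and is a smaller integer otherwise. Taking $b$ to be a small constant divided by $m$ separates the two cases by $\Omega(K^{-8})$. Both claims follow. ∎

## D Compiling a Polynomial into a Catalog

Assume $\kappa>1$. Write $u=(x,y)$, with $x\in\mathbb R$ and $y\in\mathbb R^{d-1}$.

### D.1 The Tipping Coordinate

All choices in this subsection depend only on the parameters. Since $\kappa>1$, there are rationals $0<x_1<a<R$ with
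$$\alpha a\tanh(ax_1)>\gamma x_1.$$
For numbers $q$ and $A$, write $\omega=1-\beta-qA-(1-q)\alpha_{\mathtt{NH}}$. By continuity, every sufficiently small $\eta>0$ has the following property. If $|A-\alpha|$, $|A'-\alpha|$ and $|\chi-\alpha a|$ are at most $\eta$, then
$$\alpha a/2\le\chi\le2a,\qquad|A/A'-1|\le\underline\alpha/2,\tag{3}$$
and
$$\omega+q\chi\tanh(ax_1)/x_1\ge1+2\eta\quad\text{for all }q\in[1-\eta,1].\tag{4}$$
Fix such an $\eta$.

Items will be grouped into *types*. Each type has a sign $\sigma\in\{-1,0,1\}$ and is either harmful or non-harmful. We take:

- one non-harmful type of sign $0$;
- $N_{\mathtt H}$ harmful types of sign $-1$ and $N_{\mathtt{NH}}$ non-harmful types of sign $+1$, where $\alpha_{\mathtt H}N_{\mathtt H}=\alpha_{\mathtt{NH}}N_{\mathtt{NH}}$ and $N_{\mathtt{NH}}\ge e^{a^2}$;
- $N$ further types of each sign $\pm1$, labeled so that their rate is $\alpha$. For equal rates, $N=0$.

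For $|x|\le a$ and $|\zeta|\le\frac12$, draw a type with probability $e^{\sigma ax}(1+\sigma\zeta)/Z$, where $Z$ is the normalizing constant. Let $h(x,\zeta)$ be the probability that it is harmful, and $A(x,\zeta)$ its mean rate. The types of sign $+1$ and of sign $-1$ have the same total rate, so
$$\mathbb E[\text{rate}\cdot\sigma a]=\chi(x,\zeta)\,(\tanh(ax)+\zeta),\qquad\chi=\frac{2a(\alpha N+\alpha_{\mathtt H}N_{\mathtt H})\cosh(ax)}{Z}.\tag{5}$$
As $N\to\infty$ (for equal rates, as $N_{\mathtt H}\to\infty$), we have $A(x,0)\to\alpha$ and $\chi(x,0)\to\alpha a$ uniformly. Fix the counts so that both errors are less than $\eta$.

The function $h(\cdot,0)$ is strictly decreasing. This is immediate if all harmful types have sign $-1$. Otherwise, with $s=e^{ax}$, the odds of harm are $((N+N_{\mathtt H})/s+Ns)/(1+N_{\mathtt{NH}}s)$. Their derivative has the sign of
$$N-(N+N_{\mathtt H})(s^{-2}+2N_{\mathtt{NH}}/s),$$
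which is negative because $N_{\mathtt{NH}}\ge s$.

Choose $h_-$ and $h_+$ with $h(x_1,0)<h_-<h_+<h(0,0)$. Then choose a positive rational $\zeta_0\le\min\{\frac12,\frac{\eta x_1}{2a}\}$ so small that, for $|\zeta|\le\zeta_0$, both $|A-\alpha|$ and $|\chi-\alpha a|$ are at most $\eta$, and
$$h(x,\zeta)\ge h_+\ \text{ for }x\le0,\qquad h(x,\zeta)\le h_-\ \text{ for }x\ge x_1.\tag{6}$$

Finally, fix positive rationals $c$ and $r_0\le\underline\alpha/4$, with $a^2+r_0^2<R^2$. Put
$$\rho=1-\underline\alpha/2,\qquad q_{\min}=c/(c+e^{r_0^2}).$$

### D.2 The Catalog

Given a degree bound $D'\ge3$, put $b=r_0/D'$ and $\Lambda=\{w\in b\mathbb Z^{d-1}:\|w\|_1\le r_0\}$. Let $W=-W$ be a multiset with support $\Lambda$. Define
$$S(y)=\frac1{|W|}\sum_{w\in W}e^{w^\top y},\qquad\Sigma=\frac1{|W|}\sum_{w\in W}ww^\top,\qquad\hat y_i=\frac{\sinh(by_i)}b.$$
For $\|y\|\le r_0$ we have $1\le S(y)\le2$, $\|y\|\le\|\hat y\|$ and $\|\hat y-y\|\le\|y\|^2$.

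Let $Q$ be a rational polynomial whose monomials have degrees between $3$ and $D'$. It may depend on $\Sigma$. Expanding the hyperbolic sines gives the exact identity
$$Q(\hat y)=\sum_{w\in\Lambda}Q_we^{w^\top y},\qquad Q_w\in\mathbb Q.$$
Choose positive integers $L$ and $N'$ such that every $LQ_w$ is an integer of absolute value at most $\zeta_0N'$. Form $W_\sigma$ from $N'$ copies of $W$ by adding $\sigma LQ_w$ to the multiplicity of each $w$. With $\nu=L/(N'|W|)$,
$$\sum_{w\in W_\sigma}e^{w^\top y}=N'|W|\,S(y)\,(1+\sigma\zeta(y)),\qquad\zeta(y)=\frac{\nu\,Q(\hat y)}{S(y)},\qquad|\zeta(y)|\le\zeta_0.\tag{7}$$

For each type, with sign $\sigma$, the catalog contains the items $(\sigma a,w)$ for $w\in W_\sigma$, with that type's label. Some coordinates of $y$ are designated as *inputs*. The single candidate set contains one item $(0,0)$ and the items $(0,\pm be_i)$ for each input $i$. We take $k=1$, $\lambda=1$ and $u_0=0$.

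The convex set $\mathcal B=\{|x|\le a,\ \|y\|\le r_0\}$ contains $u_0$ and all items, so it is invariant.

**Lemma 3.** *Let $(x,y)\in\mathcal B$, let $\pi$ be any policy, and put $q=1-p_{\mathtt{CLK}}$. Evaluate $A,\chi,h$ at $(x,\zeta(y))$. Then $q\ge q_{\min}$, $p_{\mathtt H}=qh$ and $\omega\ge0$. The next profile is*
$$x^+=\omega x+q\chi\,(\tanh(ax)+\zeta(y)),\tag{8}$$
$$y^+=(\omega I+qA\Sigma)y+\iota+e.\tag{9}$$
*Here $\|\omega I+qA\Sigma\|\le\rho$, $\|e\|\le\|y\|^2$, and the click contribution $\iota$ is supported on the inputs.*

*Moreover, for any $\bar\iota$ supported on the inputs and all small $\epsilon>0$, there is a policy, independent of $(x,y)$, with $q=1-O(\epsilon)$ and $\iota=\epsilon\bar\iota+O(\epsilon\|y\|)$.*

*Proof.* Candidate scores are at most $e^{r_0^2}$, which bounds $q$. Rates are at most $1-\beta$, so $\omega\ge0$. By (7), the type of an organic selection has the distribution of Section D.1. Candidates have first coordinate $0$, so (1) and (5) give (8).

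Given a type of sign $\sigma$, the mean of $w$ is $\nabla\log\sum_{w\in W_\sigma}e^{w^\top y}$. Since $\zeta$ vanishes to third order at $0$, this mean has value $0$ and derivative $\Sigma$ there. Its second derivative is a third central moment, of norm at most $(2r_0)^3\le1$. Taylor's theorem gives (9). The norm bound follows from $\|\Sigma\|\le r_0^2\le\frac12$.

For the last claim, recommend $(0,\operatorname{sign}(\bar\iota_i)be_i)$ with probability $\epsilon(1+c)|\bar\iota_i|/(\alpha_{\mathtt{NH}}b)$, and recommend the empty set otherwise. Each such item is clicked with probability $1/(1+c)+O(\|y\|)$. ∎

In particular,
$$\iota=0\quad\Longrightarrow\quad\|y^+\|\le(1-\underline\alpha/4)\|y\|.\tag{10}$$

**Lemma 4.** *Suppose $q\ge1-\eta$ at all times $t\ge t_0$.*

*(a) If $x(t_0)\ge x_1$, then $x(t)>x_1$ for all $t>t_0$.*

*(b) If $x(t_0)>0$ and $2a\zeta(y(t))\ge-\eta x(t_0)$ for all $t\ge t_0$, then $x(t)>x_1$ for all large $t$.*

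*Proof.* The function $\tanh$ is increasing and concave on $[0,\infty)$. So for $x\ge0$, (3), (4) and (8) give
$$x^+\ge(1+2\eta)\min\{x,x_1\}-2a\max\{-\zeta,0\}.$$
Part (a) follows from $2a\zeta_0\le\eta x_1$. In part (b), $x^+\ge(1+\eta)x$ as long as $x(t_0)\le x\le x_1$, and afterwards part (a) applies. ∎

**Distinct Profiles.** One extra coordinate makes all profiles distinct, if desired. Replace each item by three copies whose extra coordinates are small and sum to zero. For a candidate, give one copy the extra coordinate $0$, and keep only that copy in the candidate set. The user's extra coordinate then stays at $0$, and nothing else changes.

## E Proof of Thm. 3

### E.1 The Reduction

An instance of Post's correspondence problem is a list of pairs $(g_j,g_j')$, $j=1,\dots,m$, of words over $\{1,2\}$. It is undecidable whether there is a *solution*, that is, a nonempty sequence with $g_{j_1}\cdots g_{j_p}=g'_{j_1}\cdots g'_{j_p}$ [17].

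Let $[g]$ be the value of the word $g$ in base 3. Distinct words have distinct values. Following [16], let $M_j$ be the linear map
$$(z_0,z_1,z_2)\mapsto\big(z_0,\ 3^{|g_j|}z_1+[g_j]z_0,\ 3^{|g_j'|}z_2+[g_j']z_0\big),$$
scaled by a positive rational so that $\|M_j\|\le\frac14$. With $e_0=(1,0,0)$, put
$$\mathcal S=\bigcup_{p\ge1}\ \bigcup_{j_1,\dots,j_p}\mathbb R\,M_{j_p}\cdots M_{j_1}e_0,\qquad G(z)=z_0^2-2(z_1-z_2)^2.$$

A solution gives $G(M_{j_p}\cdots M_{j_1}e_0)>0$. If there is no solution, integrality gives $|z_0|\le|z_1-z_2|$ on $\mathcal S$. Every $z\in\mathbb R^3$ then has $|z_0|\le|z_1-z_2|+\sqrt3\operatorname{dist}(z,\mathcal S)$, and so
$$G(z)\le6\operatorname{dist}(z,\mathcal S)^2.\tag{11}$$

**The Degree.** Fix a rational $\vartheta\in(1,1/\rho)$. Put $\chi_0=q_{\min}\alpha a/4$ and $c_a=\tanh(a^2)/a$. Let $D$ be a positive multiple of $8m$ so large that
$$\chi_0^2c_a\ge4a(\vartheta\rho)^D.\tag{12}$$
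Set $D'=2D$.

**Registers.** Write $y=(z^1,z^2,y^1,y^2,\xi)\in(\mathbb R^3)^4\times\mathbb R$, so that $d=14$. We call $z^1$ and $z^2$ *registers*. The seven coordinates of $y^1,y^2,\xi$ are the inputs, so there are 15 candidates.

Pair each coordinate of $z^i$ with the corresponding coordinate of $y^i$. Let $W$ consist of $\Lambda$ together with an extra copy of $\pm b(e_l+e_{l'})$ for each of the six pairs $(l,l')$. The set $\Lambda$ is invariant under permutations and sign changes of coordinates. So the $z^i$ block of $\Sigma y$ is $s_0z^i+s_1y^i$ for some rationals $s_0,s_1>0$.

Let $A_0=A(0,0)$, which is rational, and let $\ell^i=A_0s_1y^i$. By (9), up to an error of norm at most $\|y\|^2$, register $i$ is updated to
$$\theta z^i+\tau\ell^i,\qquad\text{where }\ \theta=\omega+qAs_0,\quad\tau=qA/A_0\le2.\tag{13}$$
At the origin, with the empty recommendation, $\tau=1$ and $\theta$ equals $\theta_0=1-\beta-A_0+A_0s_0$. In general,
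$$\theta-\tau\theta_0=(1-q)(1-\beta-\alpha_{\mathtt{NH}})+(q-\tau)(1-\beta).$$
By (3), every policy therefore satisfies
$$|\theta-\tau\theta_0|\le\rho.\tag{14}$$

**Legal Moves.** For each $j$ and each ordering $(i,i')$ of $\{1,2\}$, define two rational subspaces of $\mathbb R^{13}$:

- *Append $j$:* $\ z^{i'}=0,\quad\ell^i=-\theta_0z^i,\quad\ell^{i'}=M_jz^i$.
- *Restart $j$:* $\ z^{i'}=0,\quad\ell^i=-\theta_0z^i,\quad\ell^{i'}\in\mathbb RM_je_0$.

To first order at the origin, each move erases register $i$ and writes into register $i'$. Call these subspaces $L_1,\dots,L_{4m}$, and let $\mathcal L$ be their union.

**The Polynomial.** Define a penalty and a gain by
$$P(y)=\prod_{l=1}^{4m}\operatorname{dist}(y,L_l)^{D/(4m)}+\|y\|^{2D},\qquad\Gamma(y)=\xi^{D-2}\big(G(z^1)/6-\xi^2\big).$$
Both are rational polynomials, because $D/(4m)$ is even. Put $C_1=\vartheta/(\vartheta-1)$ and
$$Q=\Gamma-\big(C_1^D+(5C_1/\rho)^D\big)P.$$
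The instance is the catalog of Section D.2 for this $Q$. It is computable from the list of words.

### E.2 If There Is No Solution

Let $\phi(y)=\max_i\operatorname{dist}(z^i,\mathcal S)$. This function is 1-Lipschitz and satisfies $\phi(y)\le\|y\|$. Put $\mu=\nu\chi_0\rho^{-D}$.

**Lemma 5.** *If there is no solution, the set $\{(x,y)\in\mathcal B:x\le-\mu\,\phi(y)^D\}$ is invariant under every policy.*

*Proof.* Fix a state in this set and a policy. These determine $\theta$ and $\tau$. Write $\phi=\phi(y)$, $\phi_+=\phi(y^+)$, and
$$\mathcal E=\max\{\operatorname{dist}(\hat y,\mathcal L),\ \|y\|^2\}.$$
Then $P(\hat y)\ge\mathcal E^D$. Let $\bar y\in\mathcal L$ be nearest to $\hat y$, so that $\|y-\bar y\|\le2\mathcal E$.

*Step 1: register errors contract, up to $\mathcal E$.* Apply the linear map (13), with these $\theta$ and $\tau$, to $\bar y$. One register becomes $(\theta-\tau\theta_0)\bar z^i$. The other becomes $\tau M_j\bar z^i$ or a point of $\mathcal S$.

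The set $\mathcal S$ is closed under real scaling and under every $M_j$. By (14) and $\|\tau M_j\|\le\frac12\le\rho$, both registers end within $\rho\,\phi(\bar y)$ of $\mathcal S$. The map (13) consists of rows of $\omega I+qA\Sigma$, so its norm is at most 1. Hence
$$\phi_+\le\rho\,\phi(\bar y)+\|y-\bar y\|+\|y\|^2\le\rho\phi+5\mathcal E.$$

*Step 2: gains require register errors.* By (11), every $y'$ satisfies $\Gamma(y')\le\xi'^{\,D-2}(\phi(y')^2-\xi'^2)\le\phi(y')^D$. In particular, $\Gamma(\hat y)\le(\phi+\mathcal E)^D$.

*Step 3: the penalty absorbs $\mathcal E$.* For $s,t\ge0$ we have $s+t\le\max\{\vartheta s,C_1t\}$. Steps 1 and 2 therefore give
$$\rho^{-D}\phi_+^D\le\vartheta^D\phi^D+(5C_1/\rho)^DP(\hat y),\qquad\Gamma(\hat y)\le\vartheta^D\phi^D+C_1^DP(\hat y).$$
Adding these inequalities yields
$$Q(\hat y)\le2\vartheta^D\phi^D-\rho^{-D}\phi_+^D.\tag{15}$$

*Step 4: invariance.* We have $\chi_0\le q\chi/S(y)\le q\chi\le2a$. Since $-a\le x\le0$, we also have $\omega x\le0$ and $\tanh(ax)\le c_ax$. Substituting (7) and (15) into (8),
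$$x^+\le\big(-\chi_0c_a\mu+4a\nu\vartheta^D\big)\phi^D-\mu\phi_+^D.$$
The bracket is nonpositive by (12). ∎

The origin lies in this invariant set. So every schedule has $x(t)\le0$ at all times, and hence $p_{\mathtt H}\ge q_{\min}h_+$ by (6).

### E.3 If There Is a Solution

Let $j_1,\dots,j_p$ be a solution. Define $\bar y(0),\dots,\bar y(p+2)\in\mathcal L$, with registers evolving by $z^i\mapsto\theta_0z^i+\ell^i$, as follows.

- Start with $\bar y(0)=0$.
- At time $1$, use Restart $j_1$ to write $M_{j_1}e_0$.
- At each time $t=2,\dots,p$, use Append $j_t$. Choose the first register so that at time $p+1$ the vector $M_{j_p}\cdots M_{j_1}e_0$ is in register 1.
- At time $p+1$, use a Restart that erases register 1 and writes $0$. End with $\bar y(p+2)=0$.

Take $\xi=0$ except at time $p+1$, when we take $0<\xi^2<G(z^1)/6$. Then $\Gamma(\bar y(t))=0$ for $t\le p$, while $\Gamma(\bar y(p+1))>0$.

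Let $J=(1-\beta-A_0)I+A_0\Sigma$. The vectors $\bar\iota_t=\bar y(t+1)-J\bar y(t)$ are supported on the inputs. At each time $t\le p+1$, play the policy of Lemma 3 for $\bar\iota_t$, with a common small $\epsilon$. The implicit constants below may depend on the instance and the solution.

We claim that
$$y(t)=\epsilon\bar y(t)+O(\epsilon^2)\quad(t\le p+2),\qquad x(t)=O(\epsilon^{D+1})\quad(t\le p+1).$$
Both hold at $t=0$. If they hold at a time $t\le p+1$, then $q=1-O(\epsilon)$ and $A=A_0+O(\epsilon)$, so (9) gives the estimate for $y(t+1)$. The degree-$D$ part of $P$ vanishes on $\mathcal L$, so
$$Q(\hat y(t))=\epsilon^D\,\Gamma(\bar y(t))+O(\epsilon^{D+1}).$$
For $t\le p$, (8) now gives the estimate for $x(t+1)$, which proves the claim. For $t=p+1$, it gives $x(p+2)\ge c_2\epsilon^D$ for some $c_2>0$ and all small $\epsilon$.

From time $p+2$ on, recommend the empty set. By (10), $y(t)=O(\epsilon^2)$ uniformly in $t$, so $\zeta(y(t))=O(\epsilon^{2D})$. For small $\epsilon$, Lemma 4(b) applies. Thus a finite sequence of policies takes the origin to a profile with $x>x_1$.

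### E.4 The Gap

Sections E.2 and E.3 hold for every fixed $c>0$. Now fix $c$ so large that $q_{\min}\ge1-\eta$ and $q_{\min}(1+h_+)>1+h_-$. Set $p_-=h_-$ and $p_+=q_{\min}h_+$, so that $p_-<p_+$.

If a solution exists, then Section E.3, Lemma 4(a) and (6) give case (Y), and $\mathrm{OPT}\ge-h_-/2$. Otherwise, Section E.2 gives case (N), and
$$\mathrm{OPT}\le\frac{1-q_{\min}(1+h_+)}2<-\frac{h_-}2.\tag{16}$$
The gap depends only on the parameters. This proves both undecidability claims.

For equal rates, $h(x,0)\to(1-\tanh(ax))/2$ as $N_{\mathtt H}\to\infty$. We may take $a$ close to $R$, and $x_1$ close to the positive root of $\alpha a\tanh(ax)=\gamma x$. Then $\tanh(ax_1)$ is close to $m_\kappa$. Taking $h_+$ close to $h(0,0)$, $h_-$ close to $h(x_1,0)$, and $c$ large gives the stated values of $p_\pm$. ∎

## F Proof of Cor. 1

We use the same reduction with a smaller $c$. Fix $a$ as in Section D.1, and let $\kappa'=\alpha a^2/\gamma>1$. By strict concavity, $\tanh(\kappa'm)$ has slope less than 1 at its positive fixed point. Hence $1-m_{\kappa'}\le1-m_{\kappa'}^2<1/\kappa'$.

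Choose $c$ so that $q_0=c/(c+1)$ lies strictly between $1-m_{\kappa'}$ and $1/\kappa'$. As in Section E.4, and with $\eta$ and $r_0$ small, the remaining constants can be chosen so that
$$h_-<q_{\min}h_+,\qquad q_0\,a(\alpha a+\eta)<\gamma.$$
Set $p_-=h_-$ and $p_+=q_{\min}h_+$. Let $O=\{-a<x<-x_1,\ \|y\|<r_0\}$. In each instance, take $N'$ so large that $\mu\le x_1$.

If there is no solution, then $O$ lies in the invariant set of Lemma 5, so $p_{\mathtt H}\ge p_+$ at all times.

If there is a solution, first recommend the item $(0,0)$ repeatedly. Then $q=q_0$ and $\iota=0$, so $y(t)\to0$ by (10). Also, (8) gives
$$|x^+|\le\big(1-\gamma+q_0a(\alpha a+\eta)\big)|x|+2a|\zeta(y)|,$$
so $x(t)\to0$. By continuity, the finite sequence of Section E.3 takes a whole neighborhood of the origin to $x>x_1$. Play it once the profile enters this neighborhood, and recommend the empty set afterwards. By Lemma 4(a) and (6), $p_{\mathtt H}\le p_-$ from then on. ∎

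## G Proof of Thm. 4

Fix the constants as in Section E.4. Given a graph on $d-1$ vertices and an integer $K\ge2$, let
$$Q(y)=2K\sum_{\text{edges }il}y_i^2y_l^2-(K-1)\|y\|^4.$$
The Motzkin–Straus theorem [18] states that the maximum of $2\sum_{\text{edges }il}t_it_l$ over the probability simplex is $1-1/K^*$, where $K^*$ is the clique number. So $Q$ takes a positive value exactly when $K^*>K$, which is NP-hard to decide.

Build the catalog of Section D.2 with $D'=4$ and $W=\Lambda$, and make every coordinate of $y$ an input. Then $\Sigma$ is a multiple of the identity. There are $O(d^4)$ points in $\Lambda$, and the $Q_w$ have a constant common denominator and polynomial magnitude. The instance thus has polynomial size.

If $Q\le0$ everywhere, (8) shows that $x\le0$ is invariant. So $\mathrm{OPT}_{\rm stat}$ obeys the bound (16).

If $Q(\bar y)>0$, play forever the policy of Lemma 3 for $\bar\iota=\bar y$. By (9),
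$$y(t+1)=\theta_ty(t)+\epsilon\bar y+O\big(\epsilon\|y(t)\|+\|y(t)\|^2\big),\qquad\theta_t\in[0,\rho].$$
For small $\epsilon$, induction gives $y(t)=O(\epsilon)$ uniformly in $t$. Summing the errors geometrically then gives $y(t)=\epsilon\tau_t\bar y+O(\epsilon^2)$ uniformly, where $\tau_0=0$ and $\tau_{t+1}=\theta_t\tau_t+1$.

For $t\ge1$ we have $1\le\tau_t\le1/(1-\rho)$. So for small $\epsilon$, $\zeta(y(t))>0$ at all times $t\ge1$. Hence $x(1)=0$ and $x(2)>0$, and Lemma 4(b) shows that eventually $x(t)>x_1$. Therefore $\mathrm{OPT}_{\rm stat}\ge-h_-/2$, which exceeds the bound (16) by a constant. ∎
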